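# Linear Networks Beyond Least Squares: The Exact Height of Local Minima and Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Baldi and Hornik showed that a linear network trained with the square error has no non-global local minima. We study what remains of this theorem for an arbitrary error whose curvature lies between μ and L, with any depth, widths and training patterns. Put δ = (L−μ)/(L+μ). If δ < 1/2, the excess error at every local minimum is at most (1−2δ)⁻² times the optimal excess error, and this factor cannot be improved. More generally, we determine the exact worst case height of local minima, and of full rank saddle points of bounded index, relative to the best network of any smaller width. We also obtain the optimal constant in the distance from these points to a teacher, and the optimal dimension-free eigenvalue gap for uniqueness of the local minimum. The targets need not be close to realizable. The classical absence of local minima is the case δ = 0.*

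**Keywords**—Linear networks, Local minima, Saddle points, Principal component analysis, Low rank approximation.

## 1. INTRODUCTION

A layered network with a narrow hidden layer must discard part of its input, and learning decides which part. For linear units and the square error, Baldi and Hornik (1989) showed that a wrong decision is never locally stable. Each critical point retains a set of principal components, and only the leading set gives a local minimum. Their analysis has since been extended to any depth (Kawaguchi, 2016; Achour, Malgouyres, & Gerchinovitz, 2024).

Other errors behave differently. If no hidden layer is narrower than both the input and the output, all local minima are global for every differentiable convex error (Laurent & von Brecht, 2018). With a bottleneck this fails (Trager, Kohn, & Bruna, 2020), already for weighted least squares (Srebro & Jaakkola, 2003). The question then becomes how bad a local minimum can be.

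The strongest answers known to us come from low rank optimization. Let $p$ be the width of the bottleneck and $\kappa=L/\mu$ the condition number of the error. One line of work assumes that the unconstrained optimum has rank $q\le p$. Following Bhojanapalli, Neyshabur, and Srebro (2016) and Uschmajew and Vandereycken (2020), among others, R. Y. Zhang (2021, 2022) excluded non-global minima of symmetric factorizations when $\kappa<1+2\sqrt{p/q}$. McRae and Zhang (2026) established the sharp threshold for rectangular factorizations, allowing weight decay. For noisy quadratic problems they also bound the distance to a teacher. Their bound diverges at the threshold, and they leave open whether its rate of divergence is sharp.

A second line of work allows arbitrary targets but compares with a narrower network. Every local minimum is at least as good as the best map of rank $q<p/\kappa^2$ (Liu & Barber, 2020; Ha, Liu, & Barber, 2018). Ha et al. also prove uniqueness when $\kappa<2$ and the gradient at the optimum is small.

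We give one exact formula for arbitrary targets. It covers the comparison between networks of equal width, it has the two thresholds above as its end points, and it extends to saddle points.

Primes denote transposition, $\|\cdot\|$ is the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, and $x_+=\max(x,0)$. The network has $h\ge2$ weight matrices $W_i$ of size $d_i\times d_{i-1}$, with $d_0=n$ and $d_h=m$. Its global map is $W=W_h\cdots W_1$. The input patterns form a matrix $X=[x_1,\dots,x_T]$. The error $E=f(W)$ is a differentiable function of the outputs $WX$, typically

$$f(W)=\sum_t \ell_t(Wx_t). \tag{1}$$

We assume that, for some $0<\mu\le L$ and all $W$ and $\Delta$,

$$\frac{\mu}{2}\|\Delta X\|^2\le f(W+\Delta)-f(W)-\langle\nabla f(W),\Delta\rangle\le\frac L2\|\Delta X\|^2. \tag{2}$$

This holds for (1), whatever the patterns, if each $\ell_t$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We put $\delta=(L-\mu)/(L+\mu)$.

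Write $X=CX_0$, where $X_0$ has orthonormal rows and $C$ has full column rank. The error depends on $W_1$ only through the linear surjection $W_1\mapsto W_1C$. We may therefore assume $XX'=I$, with $n$ the rank of the original patterns. Let $p=\min_i d_i$ and $d=\min(m,n)$. The network implements exactly the matrices of rank at most $p$. Since the case $p=d$ is settled, we assume $1\le p<d$.

Let $E_r$ be the minimum of $f$ over matrices of rank at most $r$, and define

$$\lambda_r=E_{r-1}-E_r\ge0. \tag{3}$$

For the square error $\sum_t\|y_t-Wx_t\|^2$ we have $\delta=0$, and the $\lambda_r$ are the eigenvalues of the matrix $\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}$ of Baldi and Hornik.

A critical point $w$ in weight space has *full rank* if its global map has rank $p$. Its *index* is the largest dimension of a linear space on which $E(w+\zeta)\le E(w)-c\|\zeta\|^2$ for some $c>0$ and all small $\zeta$. For a $C^2$ error this is the number of negative eigenvalues of the Hessian.

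Section 2 states the results, Section 3 discusses algorithms, and the appendices contain the proofs.

## 2. MAIN RESULTS: THE HEIGHTS IN THE LANDSCAPE OF E

In its simplest form, the main result reads:

*If $\delta<1/2$, every local minimum satisfies*

$$E-\min f\le\frac{E_p-\min f}{(1-2\delta)^2}.$$

*For every architecture with a bottleneck, this constant is the best possible. For $\delta\ge1/2$ there is no finite constant.*

The full statements are as follows. Write $G=\nabla f(W)$, and call a pair $(i,l)$ with $l\le p$ an *inversion* if $\sigma_i(G)>L\sigma_l(W)$.

**Fact 1:** Weights whose global map has rank $p$ form a critical point if and only if

$$W'G=0,\qquad GW'=0. \tag{4}$$

The index is then at least the number of inversions, with equality if $f(V)=\frac L2\|V-Y\|^2$ for some $Y$ and all $V$ near $W$. At a local minimum whose global map has rank less than $p$, we have $G=0$. There are no local maxima.

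For local minima, Fact 1 is essentially known (Ha et al., 2018; Laurent & von Brecht, 2018; L. Zhang, 2019). The next three facts are our contribution.

Fix a comparison rank $q$ with $1\le q\le p$, and an integer $k$ with $0\le k\le p-q$. Define $\rho\ge1$ and $s$ by

$$\rho^2=1+\min_{e}\frac{p-q-\lfloor k/e\rfloor}{e},\qquad s=\rho-(1+\rho)\delta, \tag{5}$$

where $e$ runs over the integers $1\le e\le\min(q,d-p)$. We always have $\rho^2\ge(p-k)/q$. For $k=0$,

$$\rho^2=\max\Big(\frac pq,\ \frac{d-q}{d-p}\Big).$$

**Fact 2:** If $s>0$, every local minimum, and every full rank critical point of index at most $k$, satisfies

$$E\le E_q+\Big(\frac1{s^2}-1\Big)_+(\lambda_{q+1}+\cdots+\lambda_{q+p}). \tag{6}$$

This is exact for every architecture and all $\delta,q,k$, even among errors of the form (1). If $0<s<1$, no smaller coefficient is valid. If $s\le0$, no finite coefficient is valid. For local minima and $q=p$, (6) becomes

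$$E-E_{2p}\le\frac{E_p-E_{2p}}{(1-2\delta)^2}. \tag{6'}$$

Since $E_{2p}\ge\min f$, (6′) implies the bound in italics.

**Fact 3:** Assume $s>0$, and let $W$ be the global map at a point as in Fact 2. Let $\omega$ be the positive root of $\omega^2+(1+\delta)\omega/\rho=1$. Then $\omega>\delta$, and every matrix $Z$ of rank at most $q$ satisfies

$$\|W-Z\|\le\frac{2}{(L+\mu)(\omega-\delta)}\Big(\sum_{i\le p+q}\sigma_i(\nabla f(Z))^2\Big)^{1/2}. \tag{7}$$

The constant is optimal for every architecture and all such $\delta,q,k$.

**Fact 4:** Assume that $\delta<1/2$ and

$$\lambda_p>\Big(\frac{1+2\delta}{1-2\delta}\Big)^2\lambda_{p+1}. \tag{8}$$

Then all local minima have the same global map and are global minima. All other critical points are saddle points. For $0<\delta<1/2$, the constant in (8) cannot be replaced by a smaller one that is independent of the architecture.

**Remark:** For the square error, (6′) says that every local minimum is global, and (8) reduces to $\lambda_p>\lambda_{p+1}$. These are the conclusions of Baldi and Hornik on local minima. For every $\delta>0$, Fact 2 shows that non-global minima can occur.

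To compare with later work, take $k=0$ and $d\ge p+q$. The coefficient in (6) vanishes exactly when $q\le p/\kappa^2$, which is the regime of Liu and Barber. It is finite exactly when $\kappa<1+2\sqrt{p/q}$. For targets realizable at rank $q$ the sum in (6) is zero, so we recover the threshold of R. Y. Zhang and of McRae and Zhang. Fact 2 gives the exact answer on the whole interval between these regimes. When $d<p+q$ and $q<p$, it also improves both thresholds. Ha et al. need (2) only between matrices of rank at most $p$. Our proofs need it only between matrices whose columns together span at most $2p$ dimensions, so they also apply to matrix sensing with restricted isometry of order $2p$.

Fact 3 bears on generalization. If $Z$ is a teacher, then $\nabla f(Z)$ measures the noise in the targets. The constant in (7) grows like $(\delta_*-\delta)^{-1}$ as $\delta$ approaches $\delta_*=\rho/(1+\rho)$. Appendix A shows that equality occurs at a second order critical point of a quadratic error. Thus the rate of divergence in the bound of McRae and Zhang is unavoidable, already without weight decay.

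## 3. CONCLUDING REMARKS ON DESCENT METHODS

With one hidden layer and a $C^2$ error, a rank deficient second order critical point has $G=0$ (Ha et al., 2018, Theorem 1). Our proofs then give (6) and (7), with $k=0$, at every second order critical point. Any method that converges to such points inherits these bounds. The same holds for fixed points of projected gradient descent with step $1/L$, which either have $G=0$ or have rank $p$, satisfy (4), and have no inversions.

Fact 2 also says that high saddle points have many exits: a full rank critical point that violates (6) has at least $k+1$ independent directions of quadratic descent.

These are worst case statements. They do not say how often descent reaches a non-global minimum, and they do not cover errors with $\mu=0$. We also do not know the best constant in (8) for a fixed small $p$.

## APPENDIX A: PROOFS OF THE FACTS

We rescale so that $L=1$ and $\mu=1/\kappa$. Three standard results will be used. In the first two, $f$ satisfies (2) on a Euclidean space.

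**(a)** The conjugate $\varphi(\Lambda)=\max_V(\langle\Lambda,V\rangle-f(V))$ is differentiable, and both $\varphi-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-\varphi$ are convex. If $G=\nabla f(W)$, then $\nabla\varphi(G)=W$ and $\varphi(G)=\langle G,W\rangle-f(W)$ (Rockafellar & Wets, 1998, 11.3 and 12.60).

**(b)** If $\Delta=W-Z$ and $\Gamma=\nabla f(W)-\nabla f(Z)$, then

$$\kappa\|\Gamma\|^2-(\kappa+1)\langle\Gamma,\Delta\rangle+\|\Delta\|^2\le0$$

(Nesterov, 2004, Theorem 2.1.12). Equivalently, $\|(1+\delta)\Gamma-\Delta\|\le\delta\|\Delta\|$.

**(c)** The squared distance from $Y$ to the matrices of rank at most $r$ is $\sum_{i>r}\sigma_i(Y)^2$ (the Eckart–Young theorem).

**Proof of Fact 1:** Suppose $W$ has rank $p$. Choose orthonormal bases in which $W=\operatorname{diag}(S,0)$ with $S=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. A small change $\zeta$ of the weights preserves the rank, so the new global map is

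$$\begin{bmatrix}S+\Delta_1&\Delta_2\\ \Delta_3&\Delta_3(S+\Delta_1)^{-1}\Delta_2\end{bmatrix}.$$

The map $\zeta\mapsto(\Delta_1,\Delta_2,\Delta_3)$ has surjective differential. Indeed, replacing $W_h$ by $(I+K)W_h$ and $W_1$ by $W_1(I+M)$ changes $W$ by $KW+WM$ to first order. The point is therefore critical exactly when the corresponding three blocks of $G$ vanish, which is (4).

In that case, choose the remaining basis vectors so that the last block of $G$ is diagonal with entries $-g_i$, where $g_i=\sigma_i(G)$. By (2), the change in $E$ is at most

$$\tfrac12\big(\|\Delta_1\|^2+\|\Delta_2\|^2+\|\Delta_3\|^2\big)-\sum_{i,l}\frac{g_i}{\sigma_l}(\Delta_3)_{il}(\Delta_2)_{li}+O(\|\zeta\|^3). \tag{9}$$

Equality holds if $f$ is locally $\frac12\|V-Y\|^2$. The quadratic form in (9) has exactly one negative eigenvalue for each pair with $g_i>\sigma_l$. Pulling it back by a linear surjection preserves this count, which proves the claims about the index. Rank deficient local minima are treated in Appendix B.

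Finally, at any point, add small independent centered uniform perturbations to all weights. The resulting global map has mean $W$ and is not almost surely constant. By the lower bound in (2), the mean error exceeds $f(W)$. Hence the point is not a local maximum. ∎

The remaining facts rest on two lemmas.

**Lemma 1:** Let $W$ and $G$ satisfy (4), with $W$ of rank $p$ and at most $k$ inversions. Then every orthogonal projector $P$ of rank at most $q$ satisfies

$$\rho\|PG\|\le\|(I-P)W\|.$$

*Proof.* For $\tau>0$, let $F_\tau$ and $Q_\tau$ be the spectral projectors of $GG'$ and $WW'$ for the eigenvalues above $\tau$. Write their ranks as $r$ and $p-c$. By (4), their ranges are orthogonal and $r\le d-p$. Counting inversions gives $rc\le k$.

Put $x=\operatorname{tr}PF_\tau$. If $r\ge1$, then $e=\min(r,q)$ is admissible in (5), with $x\le e$ and $c\le\lfloor k/e\rfloor\le p-q$. Since $\operatorname{tr}PQ_\tau\le q-x$,

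$$\operatorname{tr}(I-P)Q_\tau\ge x+p-q-\lfloor k/e\rfloor\ge\rho^2x.$$

If $r=0$, the inequality $\operatorname{tr}(I-P)Q_\tau\ge\rho^2x$ is trivial. Now integrate over $\tau$, using $\int_0^\infty F_\tau\,d\tau=GG'$ and $\int_0^\infty Q_\tau\,d\tau=WW'$. ∎

**Lemma 2:** Suppose that $\psi(0)=0$, $\nabla\psi(0)=0$, and both $\psi-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-\psi$ are convex. Then for all $u,v$ and $0\le s\le1$,

$$\psi\big((1+s)u+(1-s)v\big)-(1-s^2)\psi(u+v)\le\kappa s(1+s)\|u\|^2-s(1-s)\|v\|^2.$$

*Proof.* Put $z=(1+s)u+v$. We have $(1+s)u+(1-s)v=(1-s)z+s(1+s)u$, so the first convexity assumption gives

$$\psi\big((1+s)u+(1-s)v\big)\le(1-s)\psi(z)+s\psi((1+s)u)-\tfrac12s(1-s)\|v\|^2.$$

We also have $u+v=(z+sv)/(1+s)$, so the second gives

$$(1-s^2)\psi(u+v)\ge(1-s)\psi(z)+s(1-s)\psi(v)-\tfrac\kappa2s(1-s^2)\|u\|^2.$$

Subtract, and use $\psi((1+s)u)\le\frac\kappa2(1+s)^2\|u\|^2$ and $\psi(v)\ge\frac12\|v\|^2$. ∎

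In the next three proofs, $W$ is as in Fact 2, $Z$ has rank at most $q$, and $H=\nabla f(Z)$. Let $P$, $R$ and $\Pi$ be the orthogonal projectors onto the column space of $Z$, the row space of $W$, and the sum of the column spaces of $W$ and $Z$.

We restrict $f$ to the linear space $\mathcal S=\{V:\Pi V=V\}$, whose elements have rank at most $p+q$. A restriction of this kind is also used by T. Zhang (2024). On $\mathcal S$, the gradients at $W$ and $Z$ are $\bar G=\Pi G$ and $\bar H=\Pi H$. Note that $P\bar G=PG$ and $\bar GW'=0$. Put

$$\alpha=\|PG\|,\qquad\beta=\|(I-P)W\|,\qquad\eta=\|Z(I-R)\|.$$

By Fact 1, either $G=0$ or Lemma 1 applies. In both cases,

$$\rho\alpha\le\beta. \tag{10}$$

**Proof of Fact 2:** Replace $s$ by $\min(s,1)$, which leaves (6) unchanged. Then

$$\frac{\kappa(1+s)-(1-s)}2=\frac{s+\delta}{1-\delta}\le\rho. \tag{11}$$

Let $\varphi$ be the conjugate of $f$ on $\mathcal S$, and set

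$$\psi(\Gamma)=\varphi(\bar G+\Gamma)-\varphi(\bar G)-\langle W,\Gamma\rangle.$$

By (a), Lemma 2 applies to $\psi$. Since $\langle\bar G,W\rangle=0$, we have $\varphi(\bar G)=-f(W)$ and

$$\psi(-\bar G)=f(W)-\min_{\mathcal S}f\le f(W)-E_{p+q}. \tag{12}$$

Let $G_1=PG$, $G_2=(I-P)\bar G$ and $M=(\alpha/\beta)(I-P)W$. If $\beta=0$, then $\alpha=0$ and we take $M=0$. These three matrices lie in $\mathcal S$. They are mutually orthogonal, because $P(I-P)=0$ and $\bar GW'=0$. Define

$$u=-\tfrac12(G_1+M),\qquad v=-\tfrac12(G_1-M)-G_2,\qquad\Lambda=s(G_2-M).$$

Then

$$u+v=-\bar G,\qquad(1+s)u+(1-s)v=\Lambda-\bar G,\qquad\|u\|^2=\alpha^2/2\le\|v\|^2.$$

Lemma 2 and (11) give

$$\psi(\Lambda-\bar G)\le(1-s^2)\psi(-\bar G)+s\rho\alpha^2.$$

Moreover, $\langle\Lambda,Z\rangle=0$ because $P\Lambda=0$, and $\langle\Lambda,W\rangle=-s\alpha\beta$. Hence

$$\begin{aligned}f(Z)\ge-\varphi(\Lambda)&=f(W)+s\alpha\beta-\psi(\Lambda-\bar G)\\&\ge f(W)-(1-s^2)\psi(-\bar G)+s\alpha(\beta-\rho\alpha)\\&\ge s^2f(W)+(1-s^2)E_{p+q},\end{aligned}$$

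where the last step uses (10) and (12). Taking $Z$ with $f(Z)=E_q$ yields (6). Optimality is proved below. ∎

**Proof of Fact 3:** The inequality $\omega>\delta$ is equivalent to $\delta^2+(1+\delta)\delta/\rho<1$, that is, to $s>0$.

Let $\Delta=W-Z$. Split each matrix into four orthogonal blocks, using $P$ or $I-P$ on the left and $R$ or $I-R$ on the right. Besides $P\Delta R$, the blocks of $\Delta$ are

$$(I-P)\Delta R=(I-P)W,\qquad P\Delta(I-R)=-Z(I-R),\qquad(I-P)\Delta(I-R)=0. \tag{13}$$

Thus $\|\Delta\|^2=\|P\Delta R\|^2+\beta^2+\eta^2$.

By (10), we can write $(1+\delta)\alpha=a\beta$ with $0\le a\le(1+\delta)/\rho$. Since $\bar GR=0$,

$$\|(1+\delta)\bar G-\Delta\|^2\ge\|P\Delta R\|^2+\beta^2+(\eta-a\beta)^2.$$

The smaller singular value of the map $(\beta,\eta)\mapsto(\beta,\eta-a\beta)$ is the positive root of $x^2+ax=1$, which lies in $[\omega,1]$. The right side is therefore at least $\omega^2\|\Delta\|^2$. Applying (b) on $\mathcal S$, we obtain

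$$(1+\delta)\|\bar H\|\ge\|(1+\delta)\bar G-\Delta\|-\delta\|\Delta\|\ge(\omega-\delta)\|\Delta\|.$$

Now $\|\bar H\|^2\le\sum_{i\le p+q}\sigma_i(H)^2$ and $1+\delta=2/(L+\mu)$, so (7) follows. ∎

**Proof of Fact 4:** Take $q=p$ and $k=0$, so that $\rho=1$. Let $Z$ attain $E_p$, and let $W$ come from any local minimum. Since $\lambda_p>0$, the matrix $Z$ has rank $p$, and $(Z,H)$ satisfies (4).

Apply the upper bound in (2) to two changes of $Z$. Deleting the last singular component of $Z$ gives $\lambda_p\le\sigma_p(Z)^2/2$. Subtracting the leading singular component of $H$ gives $\lambda_{p+1}\ge\sigma_1(H)^2/2$. By (8), it follows that $\sigma_1(H)\le\theta\sigma_p(Z)$ for some

$$0<\theta<\frac{1-2\delta}{1+2\delta}=\frac{3-\kappa}{3\kappa-1}.$$

Lemma 1, applied to $Z'$, $H'/\theta$ and $R$, gives $\|\bar HR\|\le\|HR\|\le\theta\eta$. We can therefore write $\|\bar HR\|=b\eta$ and $\alpha=a\beta$, with $0\le b\le\theta$ and $0\le a\le1$.

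The matrix $\Gamma=\bar G-\bar H$ has blocks

$$P\Gamma R=0,\qquad(I-P)\Gamma R=-\bar HR,\qquad P\Gamma(I-R)=PG.$$

Insert these and (13) into (b), and apply the Cauchy–Schwarz inequality in each block:

$$0\ge\|P\Delta R\|^2+(1+\kappa a^2)\beta^2+(1+\kappa b^2)\eta^2-(\kappa+1)(a+b)\beta\eta.$$

Four times the determinant of the quadratic form in $(\beta,\eta)$ equals

$$4(1-\kappa ab)^2-(\kappa-1)^2(a+b)^2.$$

This is positive, because

$$2(1-\kappa ab)-(\kappa-1)(a+b)\ge3-\kappa-(3\kappa-1)\theta>0.$$

The form is thus positive definite. Hence $\beta=\eta=0$ and $P\Delta R=0$, so $W=Z$. Since there are no local maxima, all other critical points are saddle points. ∎

**Optimality in Facts 2 and 3:** The diagonal pattern below is in the spirit of the realizable counterexamples of R. Y. Zhang (2021, 2022).

Let $e$ attain the minimum in (5), and put $c=\lfloor k/e\rfloor$. Choose four disjoint sets of diagonal positions, of sizes

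$$p-q-c+e=\rho^2e,\qquad e,\qquad q-e,\qquad c.$$

This is possible because the sizes add up to $p+e\le d$. Denote the $m\times n$ indicator matrices of these sets by $\rho U_1,U_2,U_3,U_4$, so that $\|U_1\|^2=\|U_2\|^2=e$. For $0\le\epsilon<1/2$, put

$$W_\epsilon=\rho U_1+U_3+\epsilon U_4,\qquad Y_\epsilon=W_\epsilon+(1-\epsilon)U_2,\qquad D=\frac{U_1-U_2}{\sqrt{2e}}.$$

Let $\xi_t$ run over all $T=2^n$ sign vectors, and set $x_t=\xi_t/\sqrt T$. Then $XX'=I$, and each $D\xi_t$ is a unit vector. With $\nu=1-1/\kappa=2\delta/(1+\delta)$, define

$$\ell_t(z)=\tfrac12\|z-Y_\epsilon x_t\|^2-\tfrac\nu2\big(|(D\xi_t)'(z-W_\epsilon x_t)|-\epsilon\big)_+^2.$$

The function $\frac12(|r|-\epsilon)_+^2$ is convex with 1-Lipschitz derivative. Hence the error $f_\epsilon$ given by (1) satisfies (2).

For $\epsilon>0$, we have $f_\epsilon(V)=\frac12\|V-Y_\epsilon\|^2$ near $W_\epsilon$. By Fact 1, any weights with global map $W_\epsilon$ form a full rank critical point of index $ec\le k$. If $k=0$, they form a local minimum, by (c).

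As $\epsilon\to0$, the functions $f_\epsilon$ and their gradients converge locally uniformly. The $f_\epsilon$ are uniformly coercive, so each $E_r$ converges as well. It therefore suffices to compute with $f_0$. Averaging over sign vectors gives

$$f_0(W_0+\Delta)-f_0(W_0)=-\langle U_2,\Delta\rangle+\tfrac12\|\Delta\|^2-\tfrac\nu2\big(\langle D,\Delta\rangle^2+N(\Delta)\big), \tag{14}$$

where $N(\Delta)=\sum_{i<j}\big((D'\Delta)_{ij}+(D'\Delta)_{ji}\big)^2$. Both $N$ and its gradient vanish on diagonal matrices. Consequently,

$$(1+\delta)\nabla f_0(W_0+xU_1+yU_2)=(x+\delta y)U_1+(\delta x+y-1-\delta)U_2. \tag{15}$$

The gradient vanishes at $y=1/(1-\delta)$, $x=-\delta y$. This is the unconstrained minimum, and it has rank at most $p+q$.

The matrix $Z$ given by $x=-\rho$, $y=1+\delta+\delta\rho$ has rank $q$ and gradient $-sU_1$. The gradient at $W_0$ is $-U_2$. On the plane spanned by $U_1$ and $U_2$, the inverse Hessian has both diagonal entries equal to $1/(1-\delta)$. Therefore

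$$f_0(W_0)-E_{p+q}=\frac e{2(1-\delta)},\qquad E_q-E_{p+q}\le f_0(Z)-E_{p+q}=\frac{es^2}{2(1-\delta)}.$$

This proves optimality in Fact 2 for $0<s<1$. Since $E_{p+q}=\min f_0$, it also proves optimality of the bound in italics. If $s\le0$, use the examples for smaller values of $\delta$ at which $s$ is positive and tends to zero. They still satisfy (2).

For Fact 3, take $Z$ given by $x=-\rho$, $y=\rho/\omega$. Since $1+\delta=\rho(1/\omega-\omega)$, the right side of (15) equals $(\omega-\delta)(-yU_1-xU_2)$. Its norm is $(\omega-\delta)\|W_0-Z\|$, so (7) becomes an equality in the limit. ∎

**Remark:** Let $k=0$, and delete $N$ from (14). The result is a quadratic error that satisfies (2) and (15). Its second order expansion at $W_0$ is (9), with no inversions, minus a term bounded by $\frac\nu2\|\Delta_1\|^2$. So $W_0$ gives a second order critical point at which (7) is an equality, as claimed in Section 2.

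**Optimality in Fact 4:** Let $0<\delta<1/2$. Use the same example with $m=n=2p$, $q=e=p$ and $k=0$. Put $s=1-2\delta$, $z=1+2\delta$ and $J=\operatorname{diag}(I_p,-I_p)$. We found above that $Z=\operatorname{diag}(0,zI_p)$ has gradient $H=\operatorname{diag}(-sI_p,0)$, and that $f_0(Z)<f_0(W_0)$. For small $\epsilon>0$, the local minimum $W_\epsilon$ is therefore not global. It remains to estimate $\lambda_p$ and $\lambda_{p+1}$ for $f_0$.

Let $p\ge2$ and $\gamma=1-1/p$. We have $N(\Delta)\le2\|D'\Delta\|^2=\|\Delta\|^2/p$, and

$$-\tfrac\nu2\langle D,\Delta\rangle^2=\min_y\big(py^2/\nu-y\langle J,\Delta\rangle\big).$$

Expanding $f_0$ at $Z$ and completing the square gives

$$2\gamma\big(f_0(V)-f_0(Z)\big)\ge\min_y\Big[\frac{2\gamma p}\nu y^2+\|\gamma V-(\gamma Z-H+yJ)\|^2-\|H-yJ\|^2\Big].$$

The squared singular values of $\gamma Z-H+yJ$ are $a=(s+y)^2$ and $b=(\gamma z-y)^2$, each repeated $p$ times. Also, $\|H-yJ\|^2=p(a+y^2)$. Put

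$$\chi(y)=(2\gamma/\nu-1)y^2-(a-b)_+.$$

Then (c) yields

$$2\gamma\big(E_{p-1}-f_0(Z)\big)\ge\min_y(p\chi+b),\qquad2\gamma\big(E_{p+1}-f_0(Z)\big)\ge\min_y(p\chi-a).$$

As $p\to\infty$, the coefficient $2\gamma/\nu-1$ tends to $1/\delta$, and the affine function $a-b$ tends to $4y-8\delta$. The polynomial $3y^2/(4\delta)-4y+8\delta$ has negative discriminant. So, for large $p$, we have $\chi(y)\ge y^2/(4\delta)$ for all $y$. Since $E_p\le f_0(Z)$, it follows that

$$\liminf_{p\to\infty}\lambda_p\ge z^2/2,\qquad\limsup_{p\to\infty}\lambda_{p+1}\le s^2/2.$$

Given $C<(z/s)^2$, choose $p$ large and then $\epsilon$ small. The error $f_\epsilon$ satisfies $\lambda_p>C\lambda_{p+1}$ and has a non-global local minimum. ∎

## APPENDIX B: LOCAL MINIMA OF DEFICIENT RANK

We finish the proof of Fact 1 by showing that $G=0$ at a local minimum with $\operatorname{rank}W<p$. The idea of moving the weights while keeping their product fixed is taken from Laurent and von Brecht (2018) and L. Zhang (2019).

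Write $A_j=W_h\cdots W_{j+1}$ and $B_j=W_j\cdots W_1$, with $A_h=I$ and $B_0=I$. Take an open ball on which the given point minimizes $E$, and let $\mathcal U$ be the set of points in this ball with global map $W$. Every point of $\mathcal U$ is a local minimum. We show by induction on $j-i$ that

$$A_j'GB_i'=0\quad\text{on }\mathcal U,\qquad0\le i<j\le h. \tag{16}$$

For $j=i+1$, the left side is the gradient of $E$ with respect to $W_j$, so it vanishes.

Let $j\ge i+2$, and fix a point of $\mathcal U$. Suppose that $B_{j-1}$ is surjective and $A_{i+1}$ is injective. Put $M=W_{j-1}\cdots W_{i+2}$, with $M=I$ if $j=i+2$. From $B_{j-1}=MB_{i+1}$, the matrix $M$ is surjective. From $A_{i+1}=A_{j-1}M$, the matrix $A_{j-1}$ is then injective. Thus $W=A_{j-1}B_{j-1}$ has rank $d_{j-1}\ge p$, a contradiction. One of the following two cases must therefore hold.

If $v'B_{j-1}=0$ for some $v\ne0$, replace $W_j$ by $W_j+av'$ with $a$ small. The new point lies in $\mathcal U$. Subtracting the identities (16) for $(i,j-1)$ at the two points gives $va'A_j'GB_i'=0$.

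If $A_{i+1}v=0$ for some $v\ne0$, replace $W_{i+1}$ by $W_{i+1}+va'$ with $a$ small. The new point again lies in $\mathcal U$. Subtracting the identities for $(i+1,j)$ gives $A_j'GB_i'av'=0$.

In either case the direction of $a$ is arbitrary, so (16) holds for $(i,j)$. Taking $i=0$ and $j=h$ gives $G=0$. ∎
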